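# The Price of Exact Cardinality in Stochastic Subset Selection: Tight Bounds for Stationary Points of Additive Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic formulation of subset selection optimizes a parametric distribution over subsets instead of choosing $k$ of $n$ elements directly. The guarantees of Greenstein et al. for this approach allow an approximation gap or a random subset size. We determine the cost of allowing neither.

Let $2\le k\le n/2$. Consider any continuously differentiable family of distributions, on a compact convex set of dimension $d$, that samples only $k$-subsets and contains every point mass. Let the loss be the mean of element scores in $[0,1]$. For all $n-1\le d<k(n-k)$, we find up to absolute constants the smallest achievable worst-case suboptimality of a first-order stationary point. For $d\le k(n-k)/2$ it is
$$\Theta\Big(\min\Big\{1,\ \frac nd\log\Big(2+\frac dk\Big)\Big\}\Big).$$

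The lower bound is stable. Suppose the approximation gap is $\tau\le1/4$, wrong sizes have probability at most $\delta$, and expected bounded losses are $\rho$-weakly convex relative to some mirror map. Then a comparably bad point has Bregman stationarity measure at most $4\rho(2\tau+\delta)$. For fixed $n$ and $k$, the linear dependence on $\tau$ and on $\delta$ is optimal.

## 1 Introduction

This paper studies the limits of the stochastic approach to the *Subset Selection Problem*
$$\min_{C\in\mathcal C^k}\ell(C),\qquad \mathcal C^k=\{C\subseteq[n]:|C|=k\}. \tag{P}$$
Throughout, $2\le k\le n/2$ and $m=n-k$. The approach replaces (P) by
$$\min_{x\in\mathcal X}\Big\{f_\ell(x):=\mathbb E_{C\sim p(x)}[\ell(C)]\Big\}, \tag{1.1}$$
where $\mathcal X$ is convex and $p(x)$ is a distribution over subsets.

Greenstein et al. (2025) prove that Stochastic Mirror Descent finds approximately stationary points of (1.1), for every bounded loss, with two choices of $p$. Each has $n-1$ free parameters.

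The first choice is weighted sampling without replacement, which always returns $k$ elements. Its weights are kept above a floor. This creates an approximation gap $\tau$, and their bound on the weak convexity constant is of order at least $k^2n^3/\tau^2$. The second choice is independent Bernoulli sampling. Its objective is a polynomial and stays smooth without a floor, but the subset size is random.

Could a better distribution avoid both concessions? Smoothness alone is easy to arrange, for example with a smooth curve through all point masses. The difficulty is to keep stationarity meaningful. We test this on the easiest instances of (P), the *additive losses*
$$\ell_a(C)=\frac1k\sum_{i\in C}a_i,\qquad a\in[0,1]^n, \tag{1.2}$$
which are solved by sorting. Under Bernoulli sampling their objective is linear, so every stationary point is optimal. We show that exact cardinality changes this, whichever distributions are used.

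**Contribution.**

- For continuously differentiable formulations with exact cardinality, no gap, and $n-1\le d<km$ parameters, we determine the best worst-case error of stationary points on additive losses, up to absolute constants (Theorem 3.1). With $n-1$ parameters the error is a constant.
- We extend the lower bound to positive gaps, random sizes, and every mirror map that gives relative weak convexity (Theorem 5.1). The dependence on the gap and on the probability of a wrong size is optimal for fixed $n,k$ (Theorem 5.2).
- We construct formulations that attain the tradeoff without a weight floor. With a suitable gradient estimator, their expected stationarity measure after $T$ evaluations of a $[0,1]$-valued loss is $O(d^{3/2}/\sqrt T)$ (Theorem 6.1).

**Related Work.** The closest impossibility result is due to Niazadeh et al. (2021). They rule out exponentially convergent Bernoulli factories for $k$-subsets on the closed hypersimplex, through a failure of differentiability at its vertices; see also Paes Leme and Schneider (2022). There the parameter must be the vector of inclusion probabilities. We allow any parametrization and measure the error as a function of its dimension.

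Levin et al. (2022) characterize the parametrizations by smooth manifolds that preserve stationarity. Their criterion fails at the vertices of a polytope in every dimension. Our domains may have corners, which is why additional parameters help. Kaibel and Walter (2015) show that a simple polytope projecting onto the hypersimplex needs $\binom nk$ facets. That result concerns linear maps and counts facets. None of these works gives a tradeoff between dimension and error, and we know of no earlier one.

Our constructions start from the design of Sampford (1967). Lipschitz stability of rounding on the hypersimplex is studied by Anari et al. (2026) and Cesari and Colomboni (2026); we also need second derivatives. We use the extreme-point argument of Beck and Fiala (1981), the counting argument of Kővári et al. (1954), and the random construction of dispersers (see Radhakrishnan and Ta-Shma, 2000). The convergence proof follows Davis and Drusvyatskiy (2019).

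## 2 Preliminaries

We write $\mathbf 1_C$ for the indicator vector of $C$ and $\chi_C$ for the point mass at $C$. The letter $K$ denotes absolute constants that may change between occurrences.

**Definition 2.1 (formulation).** A *formulation with $d$ parameters* consists of a compact convex set $\mathcal X$ of dimension at most $d$ and a continuously differentiable map $p$ from $\mathcal X$ to the distributions on $2^{[n]}$. Derivatives are taken within the affine hull of $\mathcal X$ and are one-sided on its boundary. The *gap* and the *defect* are
$$\tau=\max_{S\in\mathcal C^k}\min_{x\in\mathcal X}\big(1-p_S(x)\big),\qquad \delta=\max_{x\in\mathcal X}\mathbb P_{C\sim p(x)}(|C|\ne k).$$
The formulation is *exact* if $\tau=\delta=0$.

When $\delta=0$, the gap is the least $\tau$ such that $\min f_\ell\le\min\ell+\tau$ for every $\ell:\mathcal C^k\to[0,1]$. It is therefore the approximation gap of Greenstein et al. (2025, Theorem 5.1).

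**Definition 2.2 (stationary error).** Let $g_\ell(x)=\operatorname{dist}(0,\nabla f_\ell(x)+N_{\mathcal X}(x))$, where $N_{\mathcal X}$ is the normal cone. A point is *stationary* if $g_\ell(x)=0$. For the loss (1.2) we write $f_a$, $g_a$ and $\ell_a^*=\min_{\mathcal C^k}\ell_a$. The *stationary error* of a formulation is
$$\sup\{f_a(x)-\ell_a^*:\ a\in[0,1]^n,\ g_a(x)=0\}.$$
Its infimum over exact formulations with $d$ parameters is denoted by $\Gamma(n,k,d)$.

Every feasible direction $v$ at $x$ satisfies
$$\langle\nabla f_\ell(x),v\rangle\ge-g_\ell(x)\|v\|_2. \tag{2.1}$$

The next notions follow Zhang and He (2018).

**Definition 2.3 (regularity and Bregman stationarity).** Let $\mu$ be differentiable and 1-strongly convex on $\mathcal X$, and let $\rho>0$. A formulation is *$(\rho,\mu)$-regular* if $f_\ell+\rho\mu$ is convex whenever $\max\ell-\min\ell\le2$. For such a loss, set
$$B_\mu(y,x)=\mu(y)-\mu(x)-\langle\nabla\mu(x),y-x\rangle,\qquad \hat x=\arg\min_{y\in\mathcal X}\{f_\ell(y)+2\rho B_\mu(y,x)\},$$
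$$\Delta_\ell(x)=4\rho^2\big(B_\mu(x,\hat x)+B_\mu(\hat x,x)\big).$$

Greenstein et al. (2025) establish regularity in their Corollary 7.1 and bound this measure in their Theorems 7.1 and 7.2. For $\mu=\frac12\|\cdot\|_2^2$, the optimality condition for $\hat x$ gives
$$g_\ell(\hat x)\le2\rho\|x-\hat x\|_2=\sqrt{\Delta_\ell(x)}. \tag{2.2}$$

## 3 The Tradeoff Between Parameters and Error

For an integer $n-1\le d<km$, define
$$\theta=1-\frac d{km},\qquad \Lambda=\ln\frac1\theta,\qquad L=\ln\Big(2+\frac dk\Big),\qquad R=\min\Big\{\lceil\theta k\rceil,\ \frac L\Lambda\Big\}.$$

**Theorem 3.1 (optimal stationary error).** *For $2\le k\le n/2$ and $n-1\le d<km$,*
$$\frac{R}{108\,k}\le\Gamma(n,k,d)\le\frac{16R}{k}.$$
*For $d\ge km+n-1$, we have $\Gamma(n,k,d)=0$. Both upper bounds are attained by $(Kd,\frac12\|\cdot\|_2^2)$-regular formulations.*

The upper bounds follow from Lemma 4.2, Theorem 4.1 and Lemma 4.3. The lower bound is the exact case of Theorem 5.1. Within the range $n-1\le d<km$, the formula specializes as follows.

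| Number of parameters | $\Gamma(n,k,d)$ |
|---|---|
| $d\le n$ | $\Theta(1)$ |
| $d\le km/2$ | $\Theta\big(\min\{1,\frac nd\ln(2+\frac dk)\}\big)$ |
| $d\ge km-m$ | $\Theta(1/k)$ |

**Remark 3.1 (interpretation).** A subset has $km$ neighbors, each obtained by one swap. Our construction assigns a parameter to each swap in a chosen list. The lower bound shows that no nonlinear way of sharing parameters among swaps reduces the error by more than a constant factor.

## 4 Probability Distributions over Subsets

This section constructs the optimal formulations. Proofs are in Appendix A.

Let $\mathcal P=\{w\in[0,1]^n:\sum_iw_i=k\}$. For $S\in\mathcal C^k$ and $w\in\mathcal P$, put
$$s_S(w)=\sum_{j\notin S}w_j=\sum_{i\in S}(1-w_i)=\tfrac12\|w-\mathbf 1_S\|_1,\qquad s(w)=\min_Ss_S(w).$$
The *caps* $\{s_S<1/2\}$ are pairwise disjoint by the triangle inequality. Away from the vertices of $\mathcal P$, Sampford's design on $\mathcal C^k$ is
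$$q_C(w)=\frac{N_C(w)}{Z(w)},\qquad N_C(w)=s_C(w)\prod_{i\in C}w_i\prod_{j\notin C}(1-w_j),\qquad Z=\sum_{C\in\mathcal C^k}N_C.$$
At a vertex we set $q(\mathbf 1_S)=\chi_S$. The first part of the next lemma is Sampford's.

**Lemma 4.1 (Sampford's design).** *Let $w\in\mathcal P$ not be a vertex.*

1. *We have $Z(w)>0$, and $q(w)$ has inclusion probabilities $w$. In particular, $q_S(w)\ge1-s_S(w)$.*
2. *For every $v$ with $\sum_iv_i=0$,*
$$\|Dq(w)[v]\|_1\le K\|v\|_1,\qquad \|D^2q(w)[v,v]\|_1\le K\Big(1+\frac1{s(w)}\Big)\|v\|_1^2.$$

We remove the singularities by flattening $q$ near each vertex, and then add parameters that restore descent directions.

Fix a bipartite graph $H\subseteq[k]\times[m]$. For $e=(i,j)\in H$, let $S^e$ be obtained from $S$ by exchanging its $i$-th smallest element with the $j$-th smallest element of its complement. Define
$$\mathcal X_H=\mathcal P\times\{u\in\mathbb R_+^H:\|u\|_1\le1\},\qquad \omega(s)=(1-2s)_+^2,\qquad \beta(s)=\big(s+\tfrac18\big)\omega(s).$$
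The formulation $\mathcal F_H$ has $p(w,u)=q(w)$ outside the caps. In the cap of $S$, with $s=s_S(w)$, it has
$$p(w,u)=(1-\omega(s))\,q(w)+\omega(s)\,\chi_S+\beta(s)\sum_{e\in H}u_e(\chi_{S^e}-\chi_S). \tag{4.1}$$
In words, with probability $\omega(s)$ it starts from $S$ and applies swap $e$ with probability $(s+\frac18)u_e$.

**Lemma 4.2 (regularity).** *$\mathcal F_H$ is an exact formulation with $d=n-1+|H|$ parameters. It is $(Kd,\frac12\|\cdot\|_2^2)$-regular, and $\|Dp(x)[v]\|_1\le K\|v\|_1$.*

Let $r(H)$ be the largest $r$ for which some rectangle $I\times J$ with $|I|=|J|=r$ is disjoint from $H$. The complete graph has $r(H)=0$.

**Theorem 4.1 (error bound).** *In $\mathcal F_H$, every $a\in[0,1]^n$ and $x\in\mathcal X_H$ satisfy*
$$f_a(x)-\ell_a^*\le\frac{r(H)}k+54k\,g_a(x)+4\sqrt{g_a(x)}.$$

**Lemma 4.3 (choice of swaps).** *For $n-1\le d<km$, some $H$ has $|H|\le d-(n-1)$ and $r(H)\le16R$.*

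## 5 Lower Bounds for Stochastic Formulations and Their Approximations

We now consider arbitrary formulations. Proofs are in Appendix B.

The idea is to find a set function whose expectation has zero gradient at a given point, and to place an additive loss above it. The first lemma shows that this suffices for every mirror map.

**Lemma 5.1 (stationarity certificate).** *Let $S\in\mathcal C^k$ and $p_S(x)\ge1-\tau$. Let $\ell:2^{[n]}\to[0,2]$ be at most $1$ on $\mathcal C^k$. Suppose that $h:2^{[n]}\to[-1,1]$ vanishes at $S$ and outside $\mathcal C^k$, and that*
$$\nabla f_h(x)=0,\qquad h\le\ell-\ell(S)\ \text{ on }\mathcal C^k.$$
*If the formulation is exact, then $x$ is stationary for $\ell$. If it is $(\rho,\mu)$-regular, then $\Delta_\ell(x)\le4\rho(2\tau+\delta)$.*

The condition $\nabla f_h(x)=0$ imposes at most $d$ linear constraints. The second lemma finds a useful solution to any such system.

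**Lemma 5.2 (constant submatrices).** *Let $n-1\le d<km$. Every subspace of $\mathbb R^{k\times m}$ of codimension at most $d$ contains a matrix with entries in $[-1,1]$ that equals $-1$ on an $r\times r$ submatrix, where $r\ge R/36$.*

**Theorem 5.1 (lower bound).** *Consider a formulation with $n-1\le d<km$ parameters, gap $\tau\le1/2$ and defect $\delta$. Let $S\in\mathcal C^k$, and let $x$ satisfy $p_S(x)\ge1-\tau$. There is $a\in[0,1]^n$ such that the following hold for every $\ell:2^{[n]}\to[0,2]$ that agrees with $\ell_a$ on $\mathcal C^k$.*

1. *$f_\ell(x)-\ell_a^*\ge(1-2\tau)\dfrac{R}{108\,k}$.*
2. *If the formulation is exact, then $x$ is stationary.*
3. *If the formulation is $(\rho,\mu)$-regular, then $\Delta_\ell(x)\le4\rho(2\tau+\delta)$.*

The values outside $\mathcal C^k$ are arbitrary in $[0,2]$, so the theorem covers bounded penalties on wrong sizes.

For fixed-size sampling with $n-1$ parameters and $\tau\le1/4$, it says that $\Delta_\ell(x)\le8\rho\tau$ is compatible with constant error on an additive loss. This includes the formulation $(P_k^c)$ of Greenstein et al. (2025), and no change of distribution or mirror map avoids it.

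**Remark 5.1 (local minima).** In general the points above may be saddles. Suppose, however, that an exact formulation leaves $S$ at a linear rate, so that $1-p_S(y)\ge c\|y-x\|_2$ near $x$ for some $c>0$. Replace $a$ by $\frac78a+\frac18\mathbf 1_{[n]\setminus S}$. The second term contributes at least $(1-p_S(y))/(8k)$ to the objective and vanishes at $x$, so $x$ becomes a strict local minimum. For the scores in the proof, at least half the error remains.

The linear dependence on $\tau$ and $\delta$ is also attained.

**Theorem 5.2 (matching approximations).** *For every $0<\varepsilon\le1/2$ there are two formulations with $n-1$ parameters, both $(\rho,\frac12\|\cdot\|_2^2)$-regular with $\rho=Kn/\varepsilon$. The first has $\tau\le\varepsilon$ and $\delta=0$. The second has $\tau=0$ and $\delta\le\varepsilon$, and samples only sizes $k-1,k,k+1$. In both, with $\ell_a$ given by (1.2) on the sampled sets,*
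$$f_a(x)-\ell_a^*\le\varepsilon+2\sqrt{k\,\Delta_{\ell_a}(x)}\qquad\text{for all }a\in[0,1]^n,\ x\in\mathcal X.$$

In these formulations, error $\gamma\ge2\varepsilon$ forces $\Delta_{\ell_a}(x)\ge\rho\varepsilon\gamma^2/(16Knk)$. For fixed $n,k$, the bound in part 3 of Theorem 5.1 therefore cannot be replaced by $\rho\cdot o(\tau+\delta)$, even when one of $\tau,\delta$ is zero.

Pairwise interactions keep the error constant for exponentially many parameters.

**Proposition 5.1 (quadratic losses).** *Let $n\ge3k$ and $d<\lfloor m/k\rfloor^{k/6}$. Every exact formulation with $d$ parameters has a stationary point of error $1/9$ for some loss $\ell:\mathcal C^k\to[0,1]$ that is a quadratic polynomial in $\mathbf 1_C$.*

## 6 Convergence Results

Some probabilities in $\mathcal F_H$ vanish, so we replace the score-function estimator by importance sampling. Let $\Sigma(x)=\sum_C\|\nabla p_C(x)\|_2$. Draw $C$ with probability $\|\nabla p_C(x)\|_2/\Sigma(x)$ and set
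$$\tilde\nabla(x)=\ell(C)\,\Sigma(x)\,\frac{\nabla p_C(x)}{\|\nabla p_C(x)\|_2},$$
with $\tilde\nabla(x)=0$ if $\Sigma(x)=0$. This estimator is unbiased and evaluates $\ell$ on one set of size $k$. We count loss evaluations only.

**Theorem 6.1 (rate result).** *Let $\ell:\mathcal C^k\to[0,1]$ and $d=n-1+|H|$. Run $T$ steps of Euclidean Stochastic Mirror Descent on $\mathcal F_H$ with this estimator and a suitable constant step size. A uniformly chosen iterate $\bar x$ satisfies*
$$\mathbb E[\Delta_\ell(\bar x)]\le\varepsilon_T:=Kd^{3/2}/\sqrt T.$$
*If $\ell=\ell_a$, then also*
$$\mathbb E[f_a(\bar x)]-\ell_a^*\le r(H)/k+K\big(k\,\varepsilon_T^{1/2}+\varepsilon_T^{1/4}\big).$$

The proof is in Appendix C.

## 7 Conclusions

With a random subset size, $n-1$ parameters make every stationary point of an additive loss optimal. For exact formulations, the best possible error is $\Theta(R/k)$ throughout $n-1\le d<km$. A small gap or defect leaves equally bad points nearly stationary.

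These bounds describe what stationarity can certify. They do not say that a particular run reaches a bad point, and lower bounds for trajectories from a fixed initialization are a natural next question.

## A Proofs of Section 4

### Proof of Lemma 4.1

Let $\xi$ contain each $j$ independently with probability $w_j$. Put $\sigma_j^2=w_j(1-w_j)$, $\sigma^2=\sum_j\sigma_j^2$ and $Y=|\xi|-k$. Then
$$N_C=\sum_{j\notin C}\sigma_j^2\,\mathbb P(\xi\setminus\{j\}=C). \tag{A.1}$$

*Normalization.* Conditioning on the other coordinates gives
$$\mathbb E\big[(1_{j\in\xi}-w_j)1_{Y>0}\big]=\sigma_j^2\,\mathbb P(|\xi\setminus\{j\}|=k).$$
Summing over $j$ yields $Z=\mathbb EY_+=\frac12\mathbb E|Y|$. Hölder's inequality gives $\mathbb E|Y|\ge\sigma^3/\sqrt{\mathbb EY^4}$, and $\mathbb EY^4\le\sigma^2+3\sigma^4$. Therefore
$$Z\ge\frac{\sigma^2}{2\sqrt{1+3\sigma^2}}>0. \tag{A.2}$$

*Inclusion probabilities.* Let $M_i=\sum_{j\ne i}\sigma_j^2\,\mathbb P(|\xi\setminus\{i,j\}|=k-1)$. The formula $s_C=\sum_{j\notin C}w_j$ gives $\sum_{C\ni i}N_C=w_iM_i$. The formula $s_C=\sum_{j\in C}(1-w_j)$ gives $\sum_{C\not\ni i}N_C=(1-w_i)M_i$. So $i$ is included with probability $w_i$, and
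$$1-q_S\le\mathbb E_{C\sim q}|C\setminus S|=s_S.$$
Also $\mathbb E_{C\sim q}\,s_C(w)=\sigma^2$, while $\sigma^2\le2s_S$ for every $S$. Hence
$$s(w)\le\sigma^2\le2s(w). \tag{A.3}$$

*Derivatives of $N$.* For $|E|\le3$ and any integer $t$, Fourier inversion gives
$$\mathbb P(|\xi\setminus E|=t)\le\frac1{2\pi}\int_{-\pi}^{\pi}\exp\big(-(\sigma^2-\tfrac34)_+(1-\cos\vartheta)\big)\,d\vartheta\le\kappa:=\frac K{\sqrt{1+\sigma^2}}.$$
Each probability in (A.1) is multi-affine in $w$. Fix $j$, differentiate that probability in $t\le2$ distinct coordinates, and sum the absolute values over $C$. The result is at most $2^t\kappa$. The product rule now gives
$$\|DN[v]\|_1\le\kappa(1+2\sigma^2)\|v\|_1,\qquad \|D^2N[v,v']\|_1\le\kappa(6+4\sigma^2)\|v\|_1\|v'\|_1. \tag{A.4}$$
The same bounds hold for $Z$.

*Derivatives of $q$.* If $s(w)\ge1/2$, then (A.2) and (A.3) give $Z\ge\sqrt{1+\sigma^2}/K$. The claim follows from (A.4) and the quotient rule.

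Suppose instead that $s=s_S(w)<1/2$. Then $Z\ge s/4$, and the coefficients in (A.4) are at most $K$ on the segment from $\mathbf 1_S$ to $w$. For $C\ne S$, the polynomial $N_C$ has at least two factors that vanish at $\mathbf 1_S$. Thus $N'=(N_C)_{C\ne S}$ and its first derivative vanish there. Integrating (A.4) along the segment gives
$$\|N'(w)\|_1\le Ks^2,\qquad \|DN'(w)[v]\|_1\le Ks\|v\|_1.$$
By the quotient rule, the first two derivatives of $N'/Z$ are bounded by $K\|v\|_1$ and $K\|v\|_1^2/s$. The identity $q_S=1-\sum_{C\ne S}q_C$ handles the last coordinate. ∎

### Proof of Lemma 4.2

Since $0\le\beta\le\omega\le1$, formula (4.1) defines a distribution on $\mathcal C^k$. Also $p(\mathbf 1_S,0)=\chi_S$.

For $0<\varepsilon\le1$ and $0<s=s_S(w)<\varepsilon/2$, consider
$$Q_\varepsilon(w)=\big(1-\omega(s/\varepsilon)\big)\big(q(w)-\chi_S\big).$$
We have $\|q-\chi_S\|_1\le2s$, $1-\omega(s/\varepsilon)\le4s/\varepsilon$, $|\omega'|\le4$ and $|\omega''|\le8$. Lemma 4.1 and the product rule give
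$$\|Q_\varepsilon\|_1\le\frac{8s^2}\varepsilon,\qquad \|DQ_\varepsilon[v]\|_1\le\frac{Ks}\varepsilon\|v\|_1,\qquad \|D^2Q_\varepsilon[v,v]\|_1\le\frac K\varepsilon\|v\|_1^2. \tag{A.5}$$
In particular, $Q_\varepsilon$ is continuously differentiable at the vertex, with derivative zero.

In the cap, $p=\chi_S+Q_1+\beta(s)\sum_eu_e(\chi_{S^e}-\chi_S)$. The last term is polynomial, and its first two derivatives are bounded by $K\|v\|_1$ and $K\|v\|_1^2$. At $s=1/2$, the functions $\omega,\beta$ and their first derivatives vanish. Hence $p$ is continuously differentiable on $\mathcal X_H$ and satisfies the stated first-derivative bound.

Along any segment with direction $v$, the second derivative of $p$ exists except at finitely many points. Its $\ell_1$ norm is at most $K\|v\|_1^2\le K(d+1)\|v\|_2^2$. After subtracting a constant from $\ell$ we may assume $|\ell|\le1$, and regularity follows. ∎

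### Proof of Theorem 4.1

Write $x=(w,u)$, $F=kf_a$, $F^*=k\ell_a^*$, $G=kg_a(x)$ and $a(S)=\sum_{i\in S}a_i$. We apply (2.1) to $F$ throughout.

Outside the caps, $F$ agrees to first order with $\langle a,w\rangle$. Since $\mathcal P$ has diameter at most $\sqrt{2k}$, we get $F(x)-F^*\le\sqrt{2k}\,G$, which suffices.

In the cap of $S$, put $c_e=a(S^e)-a(S)$ and
$$A=\langle a,w-\mathbf 1_S\rangle,\qquad V=\sum_eu_ec_e,\qquad \eta=\max\big(\{0\}\cup\{-c_e:e\in H\}\big).$$
Then $-\eta\le V\le1$, and Lemma 4.1 gives
$$F=a(S)+(1-\omega)A+\beta V.$$

*Step 1: $\eta\le42G$.* Suppose that $\eta>0$ is attained at $e$. Let $v=\mathbf 1_{S^e}-\mathbf 1_S$, $A'=A+s\eta$ and $V'=V+\eta\ge0$. We test three directions.

Moving $u$ toward the $e$-th unit vector gives $\beta V'\le\sqrt2\,G$.

Moving $w$ toward $\mathbf 1_S+sv$ keeps $s$ fixed, and this direction has length at most $4s$. It gives $(1-\omega)A'\le4sG$. Since $1-\omega\ge2s$, we obtain $A'\le2G$. This also holds when $s=0$, where $A'=0$.

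Finally, $v$ is a feasible direction for $w$ because $s<1/2$. Along it, $\dot s=1$ and $\dot A=-\eta$. Using $\beta'=\omega+(s+\frac18)\omega'$, we obtain
$$-\sqrt2\,G\le-\omega'A-(1-\omega)\eta+\beta'V=-\omega'A'+\beta'V'-\Big(1+\frac{\omega'}8\Big)\eta.$$
Here $-4\le\omega'\le0$ and $\beta'\le\omega\le8\beta$. Hence $\eta/2\le(8+9\sqrt2)G\le21G$.

*Step 2: $a(S)-F^*\le r(H)+k\eta$.* List $S$ as $i_1,i_2,\dots$ by decreasing score, and its complement as $j_1,j_2,\dots$ by increasing score. Then
$$a(S)-F^*=\sum_{t=1}^k(a_{i_t}-a_{j_t})_+.$$
Every term is at most $1$. For $t>r(H)$, some swap in $H$ exchanges one of $i_1,\dots,i_t$ with one of $j_1,\dots,j_t$. It gains at least $a_{i_t}-a_{j_t}$, so the $t$-th term is at most $\eta$.

*Step 3: $F(x)-a(S)\le23G+4\sqrt G$.* Moving $u$ toward $0$ gives $\beta V\le G$. If $A\le0$, we are done. Otherwise, move $w$ toward $\mathbf 1_S$ to obtain
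$$s\omega'A-(1-\omega)A-s\beta'V\ge-2sG.$$
It follows that $(1-\omega)A\le G+\frac12(-\beta'V)_+$.

If $V\le0$, then $-\beta'V\le\eta\le42G$. If $0<V\le1$, then $-\beta'\le\frac52\sqrt\omega\le8\sqrt\beta$, so $-\beta'V\le8\sqrt{\beta V}\le8\sqrt G$. This proves Step 3.

Together, the steps give
$$F(x)-F^*\le r(H)+(42k+23)G+4\sqrt G.$$
Divide by $k$ and use $k\ge2$. ∎

### Proof of Lemma 4.3

Let $d'=d-(n-1)$ and $\theta'=1-d'/(km)\le\theta+2/k$. Taking $\lfloor d'/m\rfloor$ complete rows gives
$$r(H)\le\lceil\theta'k\rceil\le\lceil\theta k\rceil+2\le3\lceil\theta k\rceil. \tag{A.6}$$
It remains to find a graph with $r(H)\le16L/\Lambda$. We use the inequality $\Lambda\le2d/(km)$, valid for $\theta\ge1/4$.

*Case 1: $\theta k\le2$.* By (A.6), $r(H)\le4$, so it suffices to show $L/\Lambda\ge1/4$. If $\theta>1/2$, then $\Lambda<\ln2\le L$. Otherwise $L\ge\ln(2+m/2)\ge\frac12\ln m$, while $\Lambda\le\ln(km)\le2\ln m$.

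*Case 2: $\theta k>2$ and $d<2n$.* Here $\theta k>\max\{2,k-4\}\ge k/3$, so $\Lambda\le8/k$. Hence $16L/\Lambda\ge k$, and any graph works.

*Case 3: $\theta k>2$ and $d\ge2n$.* Let $r=\lfloor16L/\Lambda\rfloor+1$. We may assume $r\le k$. We claim that
$$\ln(1/\theta')\ge\Lambda/4,\qquad m/r\le4d/(3k).$$
If $\theta<1/4$, these follow from $\theta'\le2\theta\le\sqrt\theta$ and $d>3km/4$. If $\theta\ge1/4$, they follow from $\ln(1/\theta')\ge d'/(km)\ge d/(2km)$ and $r\ge2/\Lambda\ge km/d$.

Consequently $1+\ln(m/r)\le\ln(4d/k)\le2L$. Choose $H$ uniformly among the graphs with $d'$ edges. The expected number of empty $r\times r$ rectangles is at most
$$\binom kr\binom mr(\theta')^{r^2}\le\exp\big(4rL-r^2\Lambda/4\big)<1.$$
Some graph therefore has $r(H)\le r-1\le16L/\Lambda$. ∎

## B Proofs of Section 5

### Proof of Lemma 5.1

Let $b=\ell-\ell(S)-h$. Then $b(S)=0$ and $b\le2$. Moreover, $b\ge0$ on $\mathcal C^k$ and $b\ge-1$ elsewhere. Hence
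$$f_b(x)\le2\tau,\qquad f_b(y)\ge-\delta\quad\text{for all }y\in\mathcal X. \tag{B.1}$$
In the exact case, $x$ minimizes $f_b$. Since $\nabla f_\ell(x)=\nabla f_b(x)$, it is stationary for $\ell$.

Now assume regularity. Convexity of $f_h+\rho\mu$ and $\nabla f_h(x)=0$ give $f_h(\hat x)\ge f_h(x)-\rho B_\mu(\hat x,x)$. With (B.1), this yields
$$f_\ell(x)-f_\ell(\hat x)\le\rho B_\mu(\hat x,x)+2\tau+\delta. \tag{B.2}$$
The function $\Psi=f_\ell+2\rho B_\mu(\cdot,x)$ is minimized at $\hat x$, and $\Psi-\rho\mu$ is convex. Thus $\Psi(x)\ge\Psi(\hat x)+\rho B_\mu(x,\hat x)$, that is,
$$f_\ell(x)-f_\ell(\hat x)\ge2\rho B_\mu(\hat x,x)+\rho B_\mu(x,\hat x). \tag{B.3}$$
Comparing (B.2) and (B.3) gives $\rho\big(B_\mu(\hat x,x)+B_\mu(x,\hat x)\big)\le2\tau+\delta$. Multiply by $4\rho$. ∎

### Proof of Lemma 5.2

For $1\le b\le k$, split the rows into $b$ blocks, each of size at least $k/(2b)$. Restrict to matrices whose rows agree within each block. This leaves a subspace $W\subseteq\mathbb R^{b\times m}$ of codimension at most $d$.

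A vertex of the polytope $W\cap[-1,1]^{b\times m}$ has at least $bm-d$ entries equal to $\pm1$. After a change of sign, the fraction of entries equal to $-1$ is at least $\frac12(1-d/(bm))$.

Suppose this fraction is at least $\nu$, and let $1\le t\le\nu b/2$ be an integer. A column with $z_j$ entries equal to $-1$ is identically $-1$ on a random set of $t$ blocks with probability
$$\binom{z_j}t\Big/\binom bt\ge\Big(\frac{(z_j-t)_+}b\Big)^t.$$
By Jensen's inequality,
$$\text{some $t$ blocks equal $-1$ on at least }m(\nu/2)^t\text{ common columns.} \tag{B.4}$$

*Case 1: $\theta\le1/2$.* Take $b=k$ and $\nu=\theta/2$. At least one entry is $-1$. Set
$$z=\min\Big\{\frac{\theta k}4,\ \frac{\ln m}{2\ln(4/\theta)}\Big\},\qquad t=\lfloor z\rfloor.$$
If $t\ge1$, then (B.4) gives at least $\sqrt m\ge t$ common columns. So in either event $r\ge\max\{1,z/2\}$. We have $\ln(4/\theta)\le3\Lambda$, $L\le2\ln m$ and $\max\{1,\theta k/8\}\ge\lceil\theta k\rceil/9$. Therefore $r\ge R/24$.

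*Case 2: $\theta>1/2$.* Take $b=\lceil2d/m\rceil$ and $\nu=1/4$. Since $m\le d<km/2$, we have $2\le b\le\min\{k,3d/m\}$. Set
$$z=\min\{b/8,\ L/3\},\qquad t=\max\{1,\lfloor z\rfloor\}\ge z/2.$$
If $t=1$, some block equals $-1$ on at least $m/4\ge k/(2b)$ columns. If $t\ge2$, then $16^t\le2+d/k\le3bm/(2k)$, so (B.4) gives at least $m8^{-t}\ge tk/(2b)$ columns.

In both cases the chosen blocks contain at least $tk/(2b)$ rows. Hence
$$r\ge\frac{tk}{2b}\ge\min\Big\{\frac k{32},\ \frac{kmL}{36d}\Big\}\ge\frac R{36},$$
where the last step uses $\Lambda\ge d/(km)$. ∎

### Proof of Theorem 5.1

For a matrix $y$ indexed by $S\times([n]\setminus S)$, define
$$h_y(C)=\frac1{3k\,|C\setminus S|}\sum_{i\in S\setminus C}\ \sum_{j\in C\setminus S}y_{ij}\qquad(C\in\mathcal C^k,\ C\ne S),$$
and let $h_y$ vanish on all other sets. The linear map $y\mapsto\nabla f_{h_y}(x)$ has rank at most $d$. By Lemma 5.2, its kernel contains a matrix $y$ with entries in $[-1,1]$ that equals $-1$ on a rectangle $I\times J$, where $|I|=|J|=r\ge R/36$. Note that $|h_y|\le1/3$.

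Choose the scores
$$a_i=\begin{cases}0,&i\in S\setminus I,\\ 1/3,&i\in J,\\ 2/3,&i\in I,\\ 1,&\text{otherwise.}\end{cases}$$
For $i\in S$ and $j\notin S$, the number $3(a_j-a_i)$ equals $-1$ on $I\times J$ and is at least $1$ elsewhere. Thus $y_{ij}\le3(a_j-a_i)$. Summing over $i\in S\setminus C$ and $j\in C\setminus S$ gives
$$h_y(C)\le\ell_a(C)-\ell_a(S)\qquad(C\in\mathcal C^k).$$
Lemma 5.1 now proves parts 2 and 3.

Finally, $\ell_a(S)=2r/(3k)$, while $\ell_a^*=r/(3k)$ is attained at $(S\setminus I)\cup J$. Since $\ell\ge0$,
$$f_\ell(x)-\ell_a^*\ge(1-\tau)\frac{2r}{3k}-\frac r{3k}=(1-2\tau)\frac r{3k}.$$
This proves part 1. ∎

### Proof of Theorem 5.2

For the first formulation, use $p=q$ on $\mathcal P\cap[c,1-c]^n$ with $c=\varepsilon/m$. On this domain $s(w)\ge\varepsilon$, so Lemma 4.1 gives regularity with $\rho=Kn/\varepsilon$. For each $S$, the point with coordinates $1-\varepsilon/k$ on $S$ and $c$ elsewhere is feasible and has $q_S\ge1-\varepsilon$. Hence $\tau\le\varepsilon$.

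For the second formulation, use the domain $\mathcal P$. Where $s=s_S(w)<\varepsilon/2$, set
$$\lambda^S=(1-2s)\chi_S+\sum_{i\in S}(1-w_i)\chi_{S\setminus\{i\}}+\sum_{j\notin S}w_j\chi_{S\cup\{j\}},$$
$$p=\big(1-\omega(s/\varepsilon)\big)q+\omega(s/\varepsilon)\lambda^S.$$
Elsewhere set $p=q$. Then $\tau=0$ and $\delta\le\varepsilon$. Near $\mathbf 1_S$ we have
$$p=\chi_S+Q_\varepsilon+\omega(s/\varepsilon)(\lambda^S-\chi_S).$$
The map $\lambda^S-\chi_S$ is affine, has $\ell_1$ norm $4s$, and has derivative bounded by $K\|v\|_1$. So the last term has second derivative at most $K\|v\|_1^2/\varepsilon$. Together with (A.5), this gives continuous differentiability and regularity as in Lemma 4.2.

Both formulations have inclusion probabilities $w$. Thus $f_a(w)=\langle a,w\rangle/k$ and $\min f_a\le\ell_a^*+\varepsilon$. We may take $\rho\ge n$. By (2.1) and (2.2),
$$f_a(\hat x)-\min f_a\le\sqrt{2k\,\Delta_{\ell_a}(x)},\qquad f_a(x)-f_a(\hat x)\le\sqrt n\,\|x-\hat x\|_2\le\tfrac12\sqrt{\Delta_{\ell_a}(x)}.$$
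Adding these bounds proves the claim. ∎

### Proof of Proposition 5.1

Fix $S$ and $x$ with $p(x)=\chi_S$, and let $b=\lfloor m/k\rfloor\ge2$. The Gilbert–Varshamov bound gives a $b$-ary code of length $k$ and distance at least $k/4$ with at least $b^{k(1-H_b(1/4))}\ge b^{k/6}$ words. Here $H_b$ is the $b$-ary entropy.

Take $k$ disjoint groups of $b$ elements outside $S$, and let each word select one element per group. This gives a family $\mathcal T$ of more than $d$ sets of size $k$, with pairwise intersections at most $3k/4$.

The classes $\mathcal B_T=\{C\in\mathcal C^k:|C\cap T|>7k/8\}$, for $T\in\mathcal T$, are disjoint. Since $|\mathcal T|>d$, some nonzero $h=\frac19\sum_Ty_T1_{\mathcal B_T}$ satisfies $\nabla f_h(x)=0$. Normalize so that $\|y\|_\infty=1$ and $y_T=-1$ for some $T$. Define
$$z=\frac{|C\cap T|}k,\qquad z'=\frac{|C\setminus(S\cup T)|}k,\qquad \ell(C)=\frac19+\frac89\Big(z'+z\big(\tfrac78-z\big)\Big).$$
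Since $z+z'\le1$, this loss lies in $[0,1]$. It has $\ell(S)=1/9$ and $\ell(T)=0$.

On $\mathcal B_T$, we have $\ell-\ell(S)\ge-1/9$. On any other class, $z'>1/8$ and $z<7/8$, so $\ell-\ell(S)\ge1/9$. On the remaining sets, $z\le7/8$, so $\ell-\ell(S)\ge0$. Thus $h\le\ell-\ell(S)$ on $\mathcal C^k$. Extend $\ell$ by zero and apply Lemma 5.1. ∎

## C Proofs of Section 6

### Proof of Theorem 6.1

Let $\zeta$ be a standard Gaussian vector in the direction space of $\mathcal X_H$. By Lemma 4.2,
$$\Sigma(x)=\sqrt{\pi/2}\;\mathbb E\|Dp(x)[\zeta]\|_1\le K\,\mathbb E\|\zeta\|_1\le K(d+1).$$
We may therefore fix $\rho=Kd$ so that the formulation is regular and $\|\tilde\nabla(x)\|_2\le\rho$.

The update is $x_{t+1}=\operatorname{proj}_{\mathcal X_H}(x_t-\alpha\tilde\nabla(x_t))$. Let
$$\Phi(x)=\min_{y\in\mathcal X_H}\{f_\ell(y)+\rho\|y-x\|_2^2\}\in[0,1].$$
Using $\hat x_t$ as a candidate in $\Phi(x_{t+1})$, and the nonexpansiveness of projection, gives
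$$\mathbb E[\Phi(x_{t+1})\mid x_t]\le\Phi(x_t)+2\rho\alpha\langle\nabla f_\ell(x_t),\hat x_t-x_t\rangle+\rho^3\alpha^2.$$
Weak convexity and the definition of $\hat x$ give
$$\langle\nabla f_\ell(x),\hat x-x\rangle\le f_\ell(\hat x)-f_\ell(x)+\frac\rho2\|\hat x-x\|_2^2\le-\frac\rho2\|\hat x-x\|_2^2=-\frac{\Delta_\ell(x)}{8\rho}.$$
Summing over $t$ yields
$$\mathbb E[\Delta_\ell(\bar x)]\le\frac4{\alpha T}+4\rho^3\alpha.$$
The choice $\alpha=(\rho^3T)^{-1/2}$ proves the first claim.

For an additive loss, apply Theorem 4.1 at the proximal point of $\bar x$ and use (2.2). Since $f_a$ is $\rho$-Lipschitz, passing from that point back to $\bar x$ costs at most $\frac12\sqrt{\Delta_\ell(\bar x)}$. Jensen's inequality completes the proof. ∎
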